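\documentclass[10pt,a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{( #1 \mid #2 )}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title[The Generation Theorem for Port-Hamiltonian Networks]{A Short Proof of the Generation Theorem for Finite Networks of Port-Hamiltonian Type}
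\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let finitely many linear port-Hamiltonian systems on a bounded interval, of arbitrary orders and with invertible leading coefficients, be coupled through their boundary ports and a finite-dimensional linear controller. Augner proved that the resulting operator generates a contraction semigroup on the energy space exactly when it is dissipative, and that its resolvent is then compact. We obtain this theorem from a single application of the Fredholm alternative, by viewing the whole resolvent problem as a compact perturbation of repeated integration.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{port-Hamiltonian} formalism describes a physical system by its energy and by the \emph{ports} through which energy is exchanged. For strings, beams and transmission lines it leads to equations
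\[
 \frac{\partial x}{\partial t}(t,\zeta)=\sum_{k=0}^N P_k\frac{\partial^k(\cH x)}{\partial\zeta^k}(t,\zeta),\qquad t\ge0,\ \zeta\in(0,1),
\]
where $x$ has $d$ components, the energy density $\cH$ is bounded and coercive, and $P_N$ is invertible. Le~Gorrec, Zwart and Maschke \cite{LZM} showed that such an equation, closed by $Nd$ linear boundary conditions, is governed by a contraction semigroup as soon as the spatial operator is dissipative. Finite-dimensional controllers were added in \cite{Vi} and \cite{AJ}. Augner \cite[Theorem 4.6]{Au} then proved the same for finite networks of such equations, of \emph{different} orders and coupled by a finite-dimensional linear controller.

The content of this generation theorem is that the range condition of the Lumer--Phillips Theorem holds automatically. We give a direct proof of it, under the hypotheses of \cite{Au}. Regard the resolvent equation and the interconnection conditions together as one operator on a Sobolev space. Up to a compact operator, it maps the functions $\cH x$ to their highest derivatives (times invertible matrices) and their Cauchy data at $\zeta=0$, and this map is inverted by integration. Uniqueness of solutions therefore implies existence, and uniqueness is immediate from dissipativity. The energy densities, the lower order terms, the coupling and the controller dynamics all belong to the compact part, so none of them needs an argument of its own.

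The paper is organised in the following way. Section \ref{sec:prelim} contains the textbook facts and definitions we need. Section \ref{sec:previous} describes the existing proofs and the ideas we take from earlier work. The generation theorem is stated and proved in Section \ref{sec:networks}. As a supplement, Section \ref{sec:stability} derives from it the abstract stability theorems of \cite{Au}, under the passivity and structural assumptions made there. Section \ref{sec:conclusion} sums up.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic facts}
All spaces are over $\K=\R$ or $\K=\C$. We write $\ip{\cdot}{\cdot}$ for inner products and $\cB(V,W)$ for the bounded linear operators from $V$ to $W$. An operator $A$ on a Hilbert space is \emph{dissipative} if $\re\ip{Ax}{x}\le0$ for all $x\in D(A)$.

For $N\ge1$ and $y\in H^N(0,1;\K^d)$ put
\[
 \gamma_\zeta y:=\bigl(y(\zeta),y'(\zeta),\dots,y^{(N-1)}(\zeta)\bigr)\in\K^{Nd},\qquad \tau(y):=(\gamma_1y,\gamma_0y).
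\]
Since $H^1(0,1)$ embeds compactly into $C[0,1]$, see \cite[Theorem 8.8]{Br}, the maps $\gamma_\zeta$ are bounded on $H^N$ and the embedding $H^N\hookrightarrow H^{N-1}$ is compact (with $H^0=L_2$). Moreover,
\begin{equation}\label{eq:taylor}
 H^N(0,1;\K^d)\to L_2(0,1;\K^d)\times\K^{Nd},\quad y\mapsto(y^{(N)},\gamma_0y)\quad\text{is bijective},
\end{equation}
because $N$ integrations show that the only preimage of $(g,(u_0,\dots,u_{N-1}))$ is
\[
 y(\zeta)=\sum_{k=0}^{N-1}\frac{\zeta^k}{k!}u_k+\int_0^\zeta\frac{(\zeta-s)^{N-1}}{(N-1)!}g(s)\dd s.
\]

\begin{theorem}[Lumer--Phillips]\label{thm:LP}
A linear operator $A$ on a Hilbert space generates a contractive $C_0$-semigroup if and only if $A$ is dissipative and $I-A$ is surjective.
\end{theorem}

\begin{proof}
See \cite[Theorem II.3.15 and Corollary II.3.20]{EN}. Density of $D(A)$ need not be assumed: if $z=(I-A)x$ is orthogonal to $D(A)$, then $0=\re\ip{z}{x}\ge\norm{x}^2$, so $z=0$.
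\end{proof}

The second tool is equally standard, cf.\ \cite[Theorem 6.6]{Br}. We recall its usual Hilbert space proof, which needs no index theory.

\begin{theorem}[Fredholm alternative]\label{thm:F}
Let $V,W$ be Hilbert spaces and $L,L_0\in\cB(V,W)$. If $L_0$ is bijective, $L-L_0$ is compact and $L$ is injective, then $L$ is bijective with bounded inverse.
\end{theorem}

\begin{proof}
Choose $F$ of finite rank so close to $L-L_0$ that $L_1:=L-F$ is invertible by the Neumann series. Then $LL_1^{-1}=I+G$, where $G=FL_1^{-1}$ has finite rank. The injective operator $I+G$ maps the finite-dimensional space $\ran G$ into itself, hence onto itself. So every $w=(I+G)w-Gw$ lies in $\ran(I+G)=\ran L$. The inverse is bounded by the open mapping theorem.
\end{proof}

\subsection{Basic definitions}
We work with the class of systems from \cite[Definition 2.7]{Au}.

\begin{definition}[Port-Hamiltonian system]\label{def:phs}
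Let $N,d\ge1$, and let the following be given.
\begin{enumerate}
 \item A function $\cH\in L_\infty(0,1;\K^{d\times d})$ with $\cH(\zeta)=\cH(\zeta)^*\ge cI$ a.e., for some $c>0$.
 \item A function $P_0\in L_\infty(0,1;\K^{d\times d})$ and matrices $P_k=(-1)^{k+1}P_k^*\in\K^{d\times d}$, $1\le k\le N$, with $P_N$ invertible.
 \item Matrices $W_B,W_C\in\K^{Nd\times2Nd}$ with $\left[\begin{smallmatrix}W_B\\W_C\end{smallmatrix}\right]$ invertible.
\end{enumerate}
The \emph{energy space} is $L_2(0,1;\K^d)$ with the equivalent inner product $\ip{x}{\cH\tilde x}_{L_2}$. The associated \emph{port-Hamiltonian system} of order $N$ consists of the maps
\[
 \fA x=\sum_{k=0}^NP_k(\cH x)^{(k)},\qquad \fB x=W_B\tau(\cH x),\qquad \fC x=W_C\tau(\cH x),
\]
all defined on $D(\fA)=\{x:\cH x\in H^N(0,1;\K^d)\}$.
\end{definition}

\section{Previous Results}\label{sec:previous}

We know of three approaches to generation theorems for systems of this type. No result mentioned in this section is used in our proof.

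\begin{enumerate}
 \item \emph{Solving the resolvent equation.} This is the route of \cite[Section 4]{Au}. One reduces to $\cH=I$ by \cite[Lemma 7.2.3]{JZ}, and to $P_0=0$ by a lemma that separates interior from boundary dissipation. For static feedback, the equations are rewritten as first order systems and solved by matrix exponentials, which leaves a boundary matrix to be inverted. For dynamic feedback, one checks density of the domain, eliminates the controller by its transfer function, lifts the resulting boundary data, and shows that an auxiliary operator with static feedback is dissipative. For first order hyperbolic networks with dynamic vertex conditions, a reduction to a square linear system is also used in \cite{KMN}.

 \item \emph{Dirac structures and extension theory.} See \cite{LZM}, and \cite{We}, \cite{WW}, \cite{Tr} for boundary triplets and boundary systems. Here one identifies the adjoint of the minimal operator, establishes Green's identity and the surjectivity of the trace, and treats the weight $\cH$ separately. For $N=1$ the operator can also be transformed into a plain derivative \cite{PTWW}. These methods yield more than we ask for, namely a parametrisation of the boundary conditions that give contraction semigroups. A controller has to be incorporated in a further step.

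 \item \emph{Coupling of passive systems.} Abstract results such as those in \cite{NPS} start from subsystems that are already known to be impedance passive and to generate semigroups. In Theorem \ref{thm:main} below, dissipativity is required of the closed network only.
\end{enumerate}

Our proof combines two known ideas. In \cite[Proposition 4.4]{Au}, dissipativity makes the boundary matrix injective and hence invertible; we apply this reasoning to the whole boundary value problem instead. That this is possible rests on the classical fact that a boundary value problem for ordinary differential equations, with as many conditions as the Cauchy problem, is Fredholm of index zero. A general version for systems of a single order is \cite[Theorem 1]{MA}, proved by comparison with the Cauchy problem for the full equation. We compare with the leading term only, so that no existence theory for differential equations is needed. Checking a range condition by the Fredholm alternative is also a familiar device. Our contribution is the observation that, set up in this way, it replaces all the steps listed under (1).

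\section{Port-Hamiltonian Networks: Well-posedness}\label{sec:networks}

Let $\cJ$ be a finite set. For $j\in\cJ$ let $(\fA^j,\fB^j,\fC^j)$ be a port-Hamiltonian system with data $N_j,d_j,\cH^j,P^j_k$ and energy space $X^j$. Put
\[
 X:=\prod_{j\in\cJ}X^j,\qquad U:=\prod_{j\in\cJ}\K^{N_jd_j},\qquad D(\fA):=\prod_{j\in\cJ}D(\fA^j),
\]
and define $\fA:D(\fA)\to X$ and $\fB,\fC:D(\fA)\to U$ componentwise. The controller consists of a finite-dimensional Hilbert space $X_c$, possibly $\{0\}$, and arbitrary linear maps
\[
 A_c:X_c\to X_c,\qquad B_c:U\to X_c,\qquad C_c:X_c\to U,\qquad D_c:U\to U.
\]
Several controllers and the coupling matrices $E,E_c$ of \cite[Section 4]{Au} are included: take the direct sum and pass to $(A_c,B_cE_c,EC_c,ED_cE_c)$. Let $\hat X:=X\times X_c$ and $V:=D(\fA)\times X_c$. For $\hat x=(x,x_c)\in V$ set
\[
 \hat{\fA}\hat x:=(\fA x,\ A_cx_c+B_c\fC x)\in\hat X,\qquad
 \hat{\fB}\hat x:=\fB x+C_cx_c+D_c\fC x\in U.
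\]
The closed network is described by the operator
\[
 \hat A:=\hat{\fA}|_{\ker\hat{\fB}}\quad\text{on }\hat X.
\]

\begin{theorem}[Augner (2018)]\label{thm:main}
The operator $\hat A$ is the generator of a contractive $C_0$-semigroup on $\hat X$ precisely when it is dissipative. Its resolvent is then compact.
\end{theorem}

\begin{proof}
Necessity is part of Theorem \ref{thm:LP}, so let $\hat A$ be dissipative. For $\hat x=(x,x_c)\in V$ write $y^j:=\cH^jx^j$. We make $V$ a Hilbert space by declaring the bijection $\hat x\mapsto((y^j)_j,x_c)$ onto $\prod_jH^{N_j}(0,1;\K^{d_j})\times X_c$ to be isometric. As $(\cH^j)^{-1}\in L_\infty$, the inclusion $V\hookrightarrow\hat X$ is compact. Define $L,L_0\in\cB(V,\,X\times X_c\times U)$ by
\[
 L\hat x:=\bigl(\hat x-\hat{\fA}\hat x,\ \hat{\fB}\hat x\bigr),\qquad
 L_0\hat x:=\Bigl(\bigl(-P^j_{N_j}(y^j)^{(N_j)}\bigr)_j,\ x_c,\ (\gamma_0y^j)_j\Bigr).
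\]

\emph{$L_0$ is bijective} by \eqref{eq:taylor}, since each $P^j_{N_j}$ is invertible.

\emph{$L-L_0$ is compact.} Its components in $X_c$ and $U$ have finite rank. Its component in $X^j$ is
\[
 (\cH^j)^{-1}y^j-\sum_{k=0}^{N_j-1}P^j_k(y^j)^{(k)},
\]
which is a bounded linear function of $y^j\in H^{N_j-1}$, hence a compact one of $y^j\in H^{N_j}$.

\emph{$L$ is injective.} If $L\hat x=0$, then $\hat x\in D(\hat A)$ and $\hat A\hat x=\hat x$, so $\norm{\hat x}_{\hat X}^2=\re\ip{\hat A\hat x}{\hat x}_{\hat X}\le0$.

By Theorem \ref{thm:F}, $L$ has a bounded inverse. For every $\hat f\in\hat X$, the vector $\hat x=L^{-1}(\hat f,0)$ lies in $D(\hat A)$ and solves $(I-\hat A)\hat x=\hat f$. Hence $\hat A$ generates a contractive $C_0$-semigroup by Theorem \ref{thm:LP}. Finally, $(I-\hat A)^{-1}=L^{-1}(\,\cdot\,,0)$ is bounded from $\hat X$ to $V$, and therefore compact on $\hat X$.
\end{proof}

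\begin{remark}\label{rem:general}
\begin{enumerate}
 \item The proof uses neither the symmetry relations for the $P^j_k$ nor the invertibility condition in Definition \ref{def:phs}(3). It applies word for word if all $P^j_k$ are $L_\infty$-functions with $(P^j_{N_j})^{-1}\in L_\infty$, and if $\hat{\fB}$ is any element of $\cB(V,U)$.
 \item The number of boundary conditions matters. It enters through the fact that $\hat{\fB}\hat x$ and the Cauchy data $(\gamma_0y^j)_j$ lie in the same space $U$. With one condition too many the theorem fails: $Ax=x'$ with domain $H^1_0(0,1)$ is dissipative on $L_2(0,1)$, but $\ran(I-A)$ is orthogonal to $\zeta\mapsto\mathrm{e}^{-\zeta}$.
\end{enumerate}
\end{remark}

\section{Stability Properties}\label{sec:stability}

For completeness we show how the stability theorems of \cite[Sections 5 and 6]{Au} follow. The arguments are those of \cite{Au} in condensed form, apart from a normalisation in the proof of Theorem \ref{thm:passive}(3). We take $\K=\C$; real systems are complexified first. The following notions come from \cite{AJ} and \cite{Au}.

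\begin{definition}
Let $B$ be a linear operator on a Hilbert space $H$, and let $R,S$ be linear maps from $D(B)$ to Hilbert spaces. The pair $(B,R)$ has property
\begin{enumerate}
 \item ASP if $\ker(\ii\beta-B)\cap\ker R=\{0\}$ for every $\beta\in\R$;
 \item $\mathrm{AIEP}_S$ if $x_n\to0$ and $Sx_n\to0$ whenever $(x_n)\subseteq D(B)$ is bounded in $H$, $Rx_n\to0$, and $(\ii\beta_n-B)x_n\to0$ for some real $\beta_n$ with $\abs{\beta_n}\to\infty$.
\end{enumerate}
For $S=0$ we write AIEP.
\end{definition}

\begin{theorem}[Arendt--Batty--Lyubich--V\~u; Gearhart--Pr\"uss--Huang]\label{thm:criteria}
Let $A$ have compact resolvent and generate a contractive $C_0$-semigroup on a Hilbert space. The semigroup is strongly stable if and only if $(A,0)$ has property ASP. If it is strongly stable and $(A,0)$ has property AIEP, then it is uniformly exponentially stable.
\end{theorem}

\begin{proof}
By compactness, ASP means $\ii\R\subseteq\rho(A)$, and AIEP then gives boundedness of the resolvent on $\ii\R$. Now see \cite[Theorems V.2.21 and V.1.11]{EN}.
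\end{proof}

\begin{assumption}\label{ass}
There are Hilbert space valued linear maps $\fR$ on $D(\fA)$ and $\fR^j$ on $D(\fA^j)$, a constant $\kappa>0$, and an orthogonal projection $\Pi$ on $U$ with $\ker\Pi=\ker D_c\subseteq\ker B_c$, such that for all $(x,x_c)\in V$ and $u\in U$:
\begin{enumerate}
 \item[(a)] $\re\ip{\fA x}{x}\le\re\ip{\fB x}{\fC x}-\norm{\fR x}^2$;
 \item[(b)] $\re\ip{A_cx_c+B_cu}{x_c}\le\re\ip{C_cx_c+D_cu}{u}-\kappa\abs{\Pi u}^2$;
 \item[(c)] all eigenvalues of $A_c$ have negative real part;
 \item[(d)] $\sum_j\norm{\fR^jx^j}^2\le\norm{\fR x}^2+\abs{\Pi\fC x}^2+\abs{\fB x}^2$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem 5.5]{Au}}]\label{thm:passive}
Under Assumption \ref{ass}, $\hat A$ generates a contraction semigroup, and the following hold.
\begin{enumerate}
 \item It is strongly stable if every $(\fA^j,\fR^j)$ has property ASP.
 \item It is uniformly exponentially stable if it is strongly stable and every $(\fA^j,\fR^j)$ has property AIEP.
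 \item If every $(\fA^j,\fR^j)$ has property $\mathrm{AIEP}_{\tau\circ\cH^j}$, then $(\hat{\fA},\hat{\fB})$ has property $\mathrm{AIEP}_S$ for $S\hat x:=(\tau(\cH^jx^j))_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Adding (a) and (b) with $u=\fC x$ gives, for $\hat x\in V$ and $\beta\in\R$,
\begin{equation}\label{eq:balance}
 \norm{\fR x}^2+\kappa\abs{\Pi\fC x}^2\le\re\ip{(\ii\beta-\hat{\fA})\hat x}{\hat x}+\re\ip{\hat{\fB}\hat x}{\fC x}.
\end{equation}
So $\hat A$ is dissipative, and Theorem \ref{thm:main} applies. Let $(\hat x_n)\subseteq V$ be bounded in $\hat X$, let $\beta_n\in\R$, and suppose that
\begin{equation}\label{eq:seq}
 (\ii\beta_n-\hat{\fA})\hat x_n\to0,\qquad\hat{\fB}\hat x_n\to0,\qquad\ip{\hat{\fB}\hat x_n}{\fC x_n}\to0.
\end{equation}
By \eqref{eq:balance}, $\fR x_n\to0$ and $\Pi\fC x_n\to0$. Since $B_c=B_c\Pi$, we get $(\ii\beta_n-A_c)x_{c,n}\to0$. By (c) the resolvent of $A_c$ is bounded on $\ii\R$, so $x_{c,n}\to0$. Since $D_c=D_c\Pi$, also $\fB x_n=\hat{\fB}\hat x_n-C_cx_{c,n}-D_c\Pi\fC x_n\to0$. With (d) we arrive at
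\begin{equation}\label{eq:concl}
 x_{c,n}\to0,\qquad \fR^jx^j_n\to0,\qquad(\ii\beta_n-\fA^j)x^j_n\to0\qquad(j\in\cJ).
\end{equation}

For sequences in $D(\hat A)$ the last two conditions in \eqref{eq:seq} are trivial. Thus \eqref{eq:concl} transfers property ASP (take constant sequences) and property AIEP from the pairs $(\fA^j,\fR^j)$ to $(\hat A,0)$. Theorem \ref{thm:criteria} gives (1) and (2).

For (3), let $(\hat x_n)\subseteq V$ be bounded in $\hat X$ and satisfy the first two conditions in \eqref{eq:seq}, with $\abs{\beta_n}\to\infty$. Put $c_n:=\max\{1,\abs{\fC x_n}\}$. Then $\hat x_n/c_n$ satisfies all three conditions, so \eqref{eq:concl} and the hypothesis give $\hat x_n/c_n\to0$ and $S\hat x_n/c_n\to0$. In particular $\abs{\fC x_n}/c_n\to0$, which forces $c_n=1$ for large $n$. Hence $\hat x_n\to0$ and $S\hat x_n\to0$.
\end{proof}

The argument for (3) in \cite{Au} treats sequences with $\hat{\fB}\hat x_n\in\ran[\,C_c\ \ D_c\,]$. Dividing by $c_n$ removes this restriction.

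\begin{theorem}[{\cite[Theorems 6.3 and 6.4]{Au}}]\label{thm:serial}
Suppose that $\hat X=\hat X^1\times\dots\times\hat X^\ell$, that $\hat{\fA}^j$ is a linear operator on $\hat X^j$, and that $\hat{\fB}^j,\hat{\fC}^j,\hat{\fR}^j$ are Hilbert space valued linear maps on $D(\hat{\fA}^j)$. Assume that the network operator $\hat A$ is a restriction of $\operatorname{diag}(\hat{\fA}^1,\dots,\hat{\fA}^\ell)$ and that, with bounded operators $\hat K^{ji}$, all $\hat x\in D(\hat A)$ satisfy
\begin{equation}\label{eq:serial}
 \re\ip{\hat A\hat x}{\hat x}\le-\sum_{j=1}^\ell\norm{\hat{\fR}^j\hat x^j}^2,\qquad
 \hat{\fB}^j\hat x^j=\sum_{i<j}\hat K^{ji}\hat{\fC}^i\hat x^i\quad(1\le j\le\ell).
\end{equation}
Then $\hat A$ generates a contraction semigroup, and the following hold.
\begin{enumerate}
 \item It is strongly stable if every pair $(\hat{\fA}^j,(\hat{\fB}^j,\hat{\fR}^j))$ has property ASP.
 \item It is uniformly exponentially stable if it is strongly stable and every such pair has property $\mathrm{AIEP}_{\hat{\fC}^j}$.
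\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:serial}, Theorems \ref{thm:main} and \ref{thm:criteria} apply. For (2), let $(\hat x_n)\subseteq D(\hat A)$ be bounded in $\hat X$, with $\abs{\beta_n}\to\infty$ and $(\ii\beta_n-\hat A)\hat x_n\to0$. The inequality in \eqref{eq:serial} gives $\hat{\fR}^j\hat x^j_n\to0$ for all $j$. If $\hat{\fC}^i\hat x^i_n\to0$ for all $i<j$, then $\hat{\fB}^j\hat x^j_n\to0$, and the hypothesis yields $\hat x^j_n\to0$ and $\hat{\fC}^j\hat x^j_n\to0$. By induction $\hat x_n\to0$, so $(\hat A,0)$ has property AIEP. For (1), let $\hat A\hat x=\ii\beta\hat x$. Again all $\hat{\fR}^j\hat x^j$ vanish. If $\hat x^i=0$ for all $i<j$, then $\hat{\fB}^j\hat x^j=0$ and hence $\hat x^j=0$. So $(\hat A,0)$ has property ASP.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a finite linear port-Hamiltonian network, dissipativity implies generation because the leading coefficients are invertible, the number of boundary conditions equals the number of Cauchy data, and all remaining terms are compact. The proof needs no reduction to $\cH=I$ or $P_0=0$, no fundamental matrix, no adjoint and no integration by parts, and it does not distinguish static from dynamic feedback. It does depend on compactness and linearity. Infinite networks, unbounded intervals and nonlinear boundary conditions therefore lie outside its scope, as they lie outside that of Theorem \ref{thm:main}; for results in those directions see \cite{WW}, \cite{PTWW} and \cite{Tr}.

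\end{document}
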